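\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\g{{\bf g}}
\def\h{{\bf h}}
\def\p{{\bf p}}
\def\q{{\bf q}}
\def\m{{\bf m}}
\def\bu{{\bf u}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\cU{{\mathcal U}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Large deviation \emph{blirp} interpolation -- a chain rule view}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic \cite{StoLD} computed the derivative of the large deviation, \emph{fully lifted} interpolation between a bilinearly indexed random process (blirp) and its decoupled counterpart. We give a short, self-contained proof of this formula for any number of lifting levels and for arbitrary nonzero lifting exponents. The interpolating function is built by alternately taking powers and averages. Suitable second order operators pass through the averages, and at each power the chain rule produces exactly one term of the formula. The proof integrates by parts once, never differentiates a Gibbs weight, and needs no cancellation among the resulting terms. It also corrects the sign of one term of the printed formula, a term that vanishes when $\p_0=1$.

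\vspace*{0.25in} \noindent {\bf Index Terms: Gaussian interpolation; lifting; large deviations; chain rule}.

\section{Introduction}
\label{sec:intro}

In \cite{StoLD}, Stojnic extended his fully lifted interpolation \cite{StoFL} to a large deviation setting. Both constructions descend from the Gaussian comparisons of Slepian and Gordon \cite{Slep62,Gordon85}. The extension inserts a power and a sum over reference configurations between the first two levels of lifting. It underlies a stationarized version of the interpolation \cite{StoSLD} and a study of the local entropy of the binary perceptron \cite{StoLE}.

The main result, \cite[Theorem 1]{StoLD}, expresses the derivative of the interpolating function $\psi(t)$ on the $r$-th level as a sum of $r+4$ averages. Its proof occupies Sections 2--4 of that paper and imports a number of computations from \cite{StoFL}. The derivative is split into $3(r+1)+1$ families of terms. These are integrated by parts against a product of nested weights, and an induction over the levels collects what survives the cancellations.

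The proof given here consists of two identities. The first, (\ref{eq:pass}), moves a second order operator through a Gaussian average. The second, (\ref{eq:power}), is the chain rule for a power. Each of the $r+4$ terms then appears once, with its final coefficient, at one of the $r+4$ nonlinearities in the definition of $\psi$: an exponential, $r+2$ powers, and a logarithm. No result of \cite{StoLD,StoFL} is used. The printed theorem contains a sign error and an unspecified index. We prove it with these corrected, and Section \ref{sec:printed} shows that the change of sign is necessary.

\subsection{A spin glass connection}
\label{sec:spin}

The prototype of such formulas is Guerra's identity \cite[Theorem 4]{Guerra03}. We point out two known routes to identities of this type.

\textbf{\emph{(i)}} One differentiates in $t$ and then integrates by parts, which requires the derivatives of the weights with respect to the Gaussians of each level \cite[Lemmas 2 and 3]{Guerra03}. This is the route of \cite{StoLD,StoFL}. Two recent results, both proved by Gaussian integration by parts, are close to the one considered here. Kusuoka and Nakajima \cite[Lemma A.1]{KN26} treat general hierarchical Gaussian fields with ordered exponents in $[0,1]$. Bosch \cite[Proposition 4.1]{Bosch26} treats two nested sums with an exponent of either sign, without lifting.

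\textbf{\emph{(ii)}} One encodes the nested averages in a Ruelle cascade \cite{ASS03,PT07}. The differentiation is then short. However, the exponents have to be ordered and lie in $(0,1)$, and identifying the resulting averages takes further results on Poisson processes \cite{PT07}. In the setting of \cite{StoLD} the exponents are unordered and may be negative or larger than one.

Our two ingredients are classical. Differentiation of a Gaussian average with respect to its covariance is found in \cite{Price58,Slep62,Kahane86}. The chain rule for second order operators (see, e.g., \cite{BGL14}) is the computation behind the Cole--Hopf solution of Parisi's equation \cite[(10)--(12)]{Guerra03}. Guerra also observed that \emph{first} derivatives propagate through the levels by reweighted averaging \cite[(28)]{Guerra03}. What we add is to propagate, in place of $\partial_t$, a second order operator that changes with the level. The integration by parts is then done before any weight appears, and finite sums and Gaussian averages are handled by the same step.

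\section{The bilinear comparison -- a chain of averages}
\label{sec:setup}

This section only contains definitions. Let $\x^{(i)},\bar{\x}^{(i)}\in\mR^n$, $\y^{(i)}\in\mR^m$, and $f_{\bar{\x}^{(i)}}:\mR^n\to\mR$ be given for $1\leq i\leq l$. Fix an integer $r\geq 1$, reals $\beta\geq 0$, $p>0$, $s\neq 0$, and
\[
\p_0\geq\dots\geq\p_{r+1}=0,\qquad \q_0\geq\dots\geq\q_{r+1}=0,\qquad
\m_0=1,\quad \m_1,\dots,\m_r\in\mR\setminus\{0\},\quad \m_{r+1}=0.
\]
The conditions $p,s,\m_1,\dots,\m_r\neq 0$ are those needed for $\psi$ to be defined. Let $G\in\mR^{m\times n}$ and $\cU_k=[u^{(4,k)},\bu^{(2,k)},\h^{(k)}]\in\mR\times\mR^m\times\mR^n$, $1\leq k\leq r+1$, have mutually independent centered Gaussian entries. The variances of the entries of $G$, $u^{(4,k)}$, $\bu^{(2,k)}$, and $\h^{(k)}$ are $1$, $\p_{k-1}\q_{k-1}-\p_k\q_k$, $\p_{k-1}-\p_k$, and $\q_{k-1}-\q_k$. A subscript on $\mE$ lists the variables being integrated.

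Put $I=\{1,\dots,l\}^2$. For $a=(i_1,i_2)\in I$ we write $\x=\x^{(i_1)}$ and $\y=\y^{(i_2)}$, and $\x',\y'$ are the vectors attached in the same way to a second index $b\in I$. For $t\in[0,1]$ define $\g_k(t)\in\mR^I$ by
\begin{equation}\label{eq:g}
\g_k(t)_a=\sqrt{t}\Big(\|\x\|_2\|\y\|_2\,u^{(4,k)}+{\bf 1}_{\{k=r+1\}}\,\y^TG\x\Big)
+\sqrt{1-t}\Big(\|\x\|_2\,\y^T\bu^{(2,k)}+\|\y\|_2\,\x^T\h^{(k)}\Big).
\end{equation}
The interpolating process of \cite{StoLD} is $D_0^{(i_1,i_2,i_3)}=\sum_{k=1}^{r+1}\g_k(t)_a+f_{\bar{\x}^{(i_3)}}(\x^{(i_1)})$. Suppressing the indices that have not yet been summed, we set
\begin{equation}\label{eq:nest}
A=e^{\beta D_0},\quad C=\sum_{i_2=1}^l A,\quad Z=\sum_{i_1=1}^l C^s,\quad V=\mE_{\cU_1}Z^{\m_1},\quad
\zeta_1=\sum_{i_3=1}^l V^p,\quad \zeta_k=\mE_{\cU_k}\zeta_{k-1}^{\m_k/\m_{k-1}}
\end{equation}
for $2\leq k\leq r$. The interpolating function is
\begin{equation}\label{eq:psi}
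\psi(t)=\frac{\mE_{G,\cU_{r+1}}\log\zeta_r}{p|s|\sqrt{n}\,\m_r}.
\end{equation}

Denote the quantities in (\ref{eq:nest}), in order, by $W_0,\dots,W_N$, where $N=r+3$. Every link of this chain has the form
\begin{equation}\label{eq:link}
W_j=M_j\Big(W_{j-1}^{\lambda_j/\lambda_{j-1}}\Big),\qquad 1\leq j\leq N,
\end{equation}
with $M_j$ and $\lambda_j$ as in Table \ref{tab:chain}. The integer $\kappa_j$ counts the Gaussian averages contained in $W_j$. We also put $\lambda_{N+1}=0$, in agreement with $\m_{r+1}=0$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc|cc}
$j$ & $W_j$ & $M_j$ & $\lambda_j$ & $\kappa_j$ & $\lambda_{j+1}-\lambda_j$ & $\mu_j$\\ \hline
$0$ & $A$ & & $1$ & $0$ & $0$ & $\gamma_{01}^{(r)}$\\
$1$ & $C$ & $\sum_{i_2}$ & $1$ & $0$ & $s-1$ & $\gamma_{02}^{(r)}$\\
$2$ & $Z$ & $\sum_{i_1}$ & $s$ & $0$ & $-s(1-\m_1)$ & $\gamma_{1}^{(r)}$\\
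$3$ & $V$ & $\mE_{\cU_1}$ & $s\m_1$ & $1$ & $s\m_1(p-1)$ & $\gamma_{22}^{(r)}$\\
$4$ & $\zeta_1$ & $\sum_{i_3}$ & $sp\m_1$ & $1$ & $-sp(\m_1-\m_2)$ & $\gamma_{2}^{(r)}$\\
$k+3$ \ ($2\leq k\leq r$) & $\zeta_k$ & $\mE_{\cU_k}$ & $sp\m_k$ & $k$ & $-sp(\m_k-\m_{k+1})$ & $\gamma_{k+1}^{(r)}$
\end{tabular}
\caption{The chain (\ref{eq:nest}). The last column gives the names used in \cite{StoLD} for the measures in (\ref{eq:mu}).}
\label{tab:chain}
\end{table}

Each link defines a reweighted average
\begin{equation}\label{eq:Phi}
\Phi_jH=\frac{M_j\big(W_{j-1}^{\lambda_j/\lambda_{j-1}}H\big)}{W_j}.
\end{equation}
Let $\pi_0\in\mR^I$ be the point mass at $a=(i_1,i_2)$. Define probability measures on $I$ and on $I\times I$ by
\begin{equation}\label{eq:mu}
\pi_j=\Phi_j\cdots\Phi_1\pi_0,\qquad \mu_j=\Phi_N\cdots\Phi_{j+1}(\pi_j\otimes\pi_j),\qquad 0\leq j\leq N,
\end{equation}
where an empty product of operators is the identity. Thus $\mu_j$ describes two replicas that share the links above $j$ and are sampled independently from link $j$ down. We write $\langle\cdot\rangle_\mu$ for the average under $\mu$.

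The $\mu_j$ are the $\gamma$ measures of \cite{StoLD}. Indeed, in the notation of that paper,
\[
\pi_2=\frac{C^s}{Z}\frac{A}{C}=\gamma_0(\cdot\,;i_3),\qquad \Phi_3=\Phi_{\cU_1}^{(i_3)},\qquad
\Phi_4H=\sum_{i_3}\gamma_{00}(i_3)H,\qquad \Phi_{k+3}=\Phi_{\cU_k}\quad(k\geq 2),
\]
where $\gamma_{00}=V^p/\zeta_1$. With these substitutions, (\ref{eq:mu}) is the definition of the measures in the last column of Table \ref{tab:chain}. We have summed out the index $i_3$ of each replica, on which no integrand below depends, and placed the one-replica measure $\gamma_{01}^{(r)}$ on the diagonal of $I\times I$.

Finally, the integrands are the symmetric $I\times I$ matrices
\begin{equation}\label{eq:K}
K_k(a,b)=\big(\p_k\|\x\|_2\|\x'\|_2-\x^T\x'\big)\big(\q_k\|\y\|_2\|\y'\|_2-\y^T\y'\big),\qquad 0\leq k\leq r.
\end{equation}
Separately, we set $K_{r+1}=0$.

\section{Computing $\frac{d\psi(t)}{dt}$ -- a single link}
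\label{sec:link}

For functions $F(t,\z)$ on $[0,1]\times\mR^I$, let $\partial_a=\partial/\partial\z_a$, let $\nabla$ be the gradient in $\z$, and set
\begin{equation}\label{eq:ops}
P_kF(t,\z)=\mE F\big(t,\z+\beta\g_k(t)\big),\qquad
L_k=\partial_t+\frac{\beta^2}{2}\sum_{a,b\in I}K_k(a,b)\,\partial_a\partial_b.
\end{equation}
In particular, $L_{r+1}=\partial_t$. We call $F$ \emph{tame} if $F$, $\partial_tF$, $\nabla F$, and $\nabla^2F$ are continuous and bounded in norm by $ce^{c\|\z\|_2}$ for some constant $c$. Derivatives at $t=0,1$ are one-sided. A tame $W>0$ is \emph{admissible} if $1/W$ also has such a bound.

\subsection{Gaussian averages}

Fix $1\leq k\leq r+1$ and write (\ref{eq:g}) as $\g_k(t)=\sqrt{t}\,\xi+\sqrt{1-t}\,\eta$. The vectors $\xi$ and $\eta$ are independent centered Gaussians with
\begin{align*}
\mE\xi_a\xi_b&=(\p_{k-1}\q_{k-1}-\p_k\q_k)\|\x\|_2\|\x'\|_2\|\y\|_2\|\y'\|_2+{\bf 1}_{\{k=r+1\}}(\x^T\x')(\y^T\y'),\\
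\mE\eta_a\eta_b&=(\p_{k-1}-\p_k)\|\x\|_2\|\x'\|_2\,\y^T\y'+(\q_{k-1}-\q_k)\|\y\|_2\|\y'\|_2\,\x^T\x'.
\end{align*}
Expanding (\ref{eq:K}) shows that $\mE\xi\xi^T-\mE\eta\eta^T=K_{k-1}-K_k$.

Let $F$ be tame. Since $\|\xi\|_2+\|\eta\|_2$ has all exponential moments, we may differentiate under the expectation, twice in $\z$ and, for $0<t<1$, once in $t$. We use Gaussian integration by parts, $\mE\,\xi_aH(\xi)=\sum_b\mE(\xi_a\xi_b)\,\mE\,\partial_bH(\xi)$. It holds for any centered Gaussian vector, degenerate or not, when $H$ is $C^1$ and $H,\nabla H$ grow at most exponentially. It gives
\begin{align}
\partial_tP_kF&=P_k\partial_tF+\frac{\beta}{2}\,\mE\Big(\frac{\xi}{\sqrt t}-\frac{\eta}{\sqrt{1-t}}\Big)^T\nabla F\big(t,\z+\beta\g_k(t)\big)\nonumber\\
&=P_k\Big(\partial_tF+\frac{\beta^2}{2}\sum_{a,b\in I}(K_{k-1}-K_k)(a,b)\,\partial_a\partial_bF\Big).\label{eq:ibp}
\end{align}
By dominated convergence, $P_k$ preserves continuity on $[0,1]\times\mR^I$ together with the exponential bound. The mean value theorem therefore extends (\ref{eq:ibp}) to $t=0,1$, and $P_kF$ is tame. Moving the $K_k$ term to the left, we obtain
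\begin{equation}\label{eq:pass}
\nabla P_kF=P_k\nabla F,\qquad L_kP_kF=P_kL_{k-1}F.
\end{equation}

\subsection{Powers}

Let $W$ be admissible, $\lambda\neq 0$, and $0\leq k\leq r$. Set
\begin{equation}\label{eq:vR}
v=\frac{\nabla W}{\lambda W},\qquad R=\frac{L_kW}{\lambda W}.
\end{equation}
For a smooth $\varphi$ on $(0,\infty)$ the chain rule reads $L_k\varphi(W)=\varphi'(W)L_kW+\frac{\beta^2}{2}\varphi''(W)(\nabla W)^TK_k\nabla W$. For the power with exponent $\theta=\lambda_+/\lambda$ we have $\theta(\theta-1)\lambda^2=\lambda_+(\lambda_+-\lambda)$, and hence
\begin{equation}\label{eq:power}
\nabla (W^\theta)=\lambda_+W^\theta v,\qquad
L_k(W^\theta)=\lambda_+W^\theta\Big(R+\frac{\beta^2}{2}(\lambda_+-\lambda)\,v^TK_kv\Big).
\end{equation}
The logarithm gives the same bracket with $\lambda_+=0$,
\begin{equation}\label{eq:log}
L_k\log W=\lambda\Big(R-\frac{\beta^2}{2}\lambda\,v^TK_kv\Big).
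\end{equation}
All real powers of $W$ are exponentially bounded. Consequently $W^\theta$ is admissible and $\log W$ is tame.

\subsection{A power followed by an average}

The two computations combine into the following description of one link.

\begin{proposition}\label{prop:link}
Let $0\leq k\leq r$, $\lambda,\lambda_+\neq0$, and $\theta=\lambda_+/\lambda$. Let either $M=P_{k+1}$ and $k_+=k+1$, or let $M$ be the sum over a nonempty finite index set and $k_+=k$. Let $W$ be admissible (for each index, in the second case), with $v$ and $R$ as in (\ref{eq:vR}). Then $W_+=M(W^\theta)$ is admissible and, with $\Phi H=M(W^\theta H)/W_+$,
\begin{equation}\label{eq:step}
\frac{\nabla W_+}{\lambda_+W_+}=\Phi v,\qquad
\frac{L_{k_+}W_+}{\lambda_+W_+}=\Phi\Big(R+\frac{\beta^2}{2}(\lambda_+-\lambda)\,v^TK_kv\Big).
\end{equation}
\end{proposition}

\begin{proof}
A finite sum of admissible functions is admissible. So is $P_{k+1}(W^\theta)$, since it is tame and Jensen's inequality bounds its reciprocal by $P_{k+1}(W^{-\theta})$. In both cases $\nabla M=M\nabla$ and $L_{k_+}M=ML_k$, by linearity or by (\ref{eq:pass}). Apply $M$ to (\ref{eq:power}) and divide by $\lambda_+W_+$.
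\end{proof}

\section{From a single link to the $r$-th level of full lifting}
\label{sec:rth}

\subsection{Connecting the links}

Iterating Proposition \ref{prop:link} gives the main theorem of \cite{StoLD}.

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:setup}, let $\omega(1;p)=1$ and $\omega(k;p)=p$ for $k\geq2$, and set
\begin{align*}
\phi_k^{(r)}&=-s(\m_{k-1}-\m_k)\,\omega(k;p)\,\mE_{G,\cU_{r+1}}\langle K_{k-1}\rangle_{\gamma_k^{(r)}},\qquad 1\leq k\leq r+1,\\
\phi_{22}^{(r)}&=s\m_1(p-1)\,\mE_{G,\cU_{r+1}}\langle K_1\rangle_{\gamma_{22}^{(r)}},\\
\phi_{01}^{(r)}&=(1-\p_0)(1-\q_0)\,\mE_{G,\cU_{r+1}}\big\langle\|\x\|_2^2\|\y\|_2^2\big\rangle_{\gamma_{01}^{(r)}},\\
\phi_{02}^{(r)}&=(s-1)(1-\p_0)\,\mE_{G,\cU_{r+1}}\big\langle\|\x\|_2^2\big(\y^T\y'-\q_0\|\y\|_2\|\y'\|_2\big)\big\rangle_{\gamma_{02}^{(r)}}.
\end{align*}
Then $\psi$ is continuously differentiable on $[0,1]$ and
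\begin{equation}\label{eq:main}
\frac{d\psi(t)}{dt}=\frac{\sign(s)\beta^2}{2\sqrt n}\Big(\sum_{k=1}^{r+1}\phi_k^{(r)}+\phi_{22}^{(r)}+\phi_{01}^{(r)}+\phi_{02}^{(r)}\Big).
\end{equation}
If $\p_0=1$, and in particular if $\p_0=\q_0=1$, the last two terms vanish.
\end{theorem}

\begin{proof}
We run the chain (\ref{eq:link}) on deterministic functions of $(t,\z)$. That is, we start from
\[
W_0(t,\z)=\exp\big(\z_a+\beta f_{\bar{\x}^{(i_3)}}(\x^{(i_1)})\big)
\]
and use $P_k$ in place of $\mE_{\cU_k}$ in (\ref{eq:link})--(\ref{eq:mu}). Since the $\g_k$ are independent, the random $W_j$ of Section \ref{sec:setup}, and likewise every average $\Phi_jH$, is recovered by evaluating at $\z=\beta\sum_{k>\kappa_j}\g_k(t)$. As $\lambda_N=sp\m_r$, this gives
\begin{equation}\label{eq:psiP}
\psi(t)=\frac{\sign(s)}{\sqrt n\,\lambda_N}\,(P_{r+1}\log W_N)(t,0).
\end{equation}

Set $R_j=L_{\kappa_j}W_j/(\lambda_jW_j)$ and $Q_j=\pi_j^TK_{\kappa_j}\pi_j$. The function $W_0$ is admissible, with $\nabla W_0/(\lambda_0W_0)=\pi_0$ and $R_0=\frac{\beta^2}{2}Q_0$. Applying Proposition \ref{prop:link} link by link, we find that each $W_j$ is admissible, that $\nabla W_j/(\lambda_jW_j)=\pi_j$, and that
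\begin{equation}\label{eq:rec}
R_{j+1}=\Phi_{j+1}\Big(R_j+\frac{\beta^2}{2}(\lambda_{j+1}-\lambda_j)Q_j\Big),\qquad 0\leq j<N.
\end{equation}
In particular $P_{r+1}\log W_N$ is tame, so $\psi\in C^1[0,1]$. By (\ref{eq:pass}), $\partial_tP_{r+1}=P_{r+1}L_r$. Hence (\ref{eq:psiP}) and (\ref{eq:log}) give
\[
\frac{d\psi(t)}{dt}=\frac{\sign(s)}{\sqrt n}\,P_{r+1}\Big(R_N+\frac{\beta^2}{2}(\lambda_{N+1}-\lambda_N)Q_N\Big)(t,0).
\]
We substitute (\ref{eq:rec}) repeatedly. Since $\lambda_1=\lambda_0$, and $\Phi_N\cdots\Phi_{j+1}Q_j=\langle K_{\kappa_j}\rangle_{\mu_j}$ by (\ref{eq:mu}), the result is
\begin{equation}\label{eq:compact}
\frac{d\psi(t)}{dt}=\frac{\sign(s)\beta^2}{2\sqrt n}\,\mE_{G,\cU_{r+1}}\Big(\langle K_0\rangle_{\mu_0}+\sum_{j=1}^{N}(\lambda_{j+1}-\lambda_j)\langle K_{\kappa_j}\rangle_{\mu_j}\Big).
\end{equation}
This is (\ref{eq:main}), term by term. Under $\mu_0$ we have $a=b$, so the first term is $\phi_{01}^{(r)}$. Under $\mu_1$ we have $\x=\x'$, so that $K_0=(1-\p_0)\|\x\|_2^2(\y^T\y'-\q_0\|\y\|_2\|\y'\|_2)$ and the term $j=1$ is $\phi_{02}^{(r)}$. By Table \ref{tab:chain}, the terms $j=2$, $j=3$, and $j=k+3$ with $1\leq k\leq r$ are $\phi_1^{(r)}$, $\phi_{22}^{(r)}$, and $\phi_{k+1}^{(r)}$.
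\end{proof}

\subsection{Comparison with the printed statement}
\label{sec:printed}

Theorem \ref{thm:main} does not need the assumptions $r\geq2$ and $\p_0,\q_0\leq1$ of \cite[Theorem 1]{StoLD}. In particular, it includes the first level of lifting, which is stated separately there. Three points should be kept in mind when comparing the two statements.

\textbf{\emph{(i)}} The printed $\phi_{22}^{(r)}$ contains $\p_{k_1-1}$ and $\q_{k_1-1}$ with $k_1$ unspecified. The correct value is $k_1=2$, as in \cite[Propositions 1 and 2]{StoLD}.

\textbf{\emph{(ii)}} The measure $\gamma_{02}^{(r)}$ is written there with a product of two $\gamma_0$'s that share the index $i_1$. The weight $C^s/Z$ of the shared index is to be counted once. This is how the measure is used in \cite[Section 2.1.1]{StoLD}, and it is needed for total mass one. Also, the weight $A$ in $\gamma_0$ is $e^{\beta D_0}$, as the definition of $Z$ in the printed theorem requires.

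\textbf{\emph{(iii)}} The printed $\phi_{02}^{(r)}$ has $\q_0\|\y\|_2\|\y'\|_2-\y^T\y'$, which is the negative of our factor. With that sign the formula is false in general. Take $l=1$, unit vectors $\x$ and $\y$, $f=0$, and $\p=\q=0$. Then $\psi(t)$ is a multiple of $\sqrt t\,\mE\,\y^TG\x$ and vanishes identically. Here $K_0=\dots=K_r=1$, so the bracket in (\ref{eq:compact}) is $1+\lambda_{N+1}-\lambda_1=0$, as it should be. The printed sign would give the derivative $\sign(s)\beta^2(1-s)/\sqrt n$, which is nonzero for $\beta>0$ and $s\neq1$. The slip occurs when the terms are collected: the quantities $\Omega_G,\Omega_1,\Omega_2,\Omega_3$ of \cite[Section 2.1.4]{StoLD} add up to our sign. The case $\p_0=1$ is unaffected.

\section{Practical aspects}
\label{sec:practical}

The local entropy example in \cite[Section 5]{StoLD} restricts $\x^{(i_1)}$ to a prescribed overlap with the reference configuration $\bar{\x}^{(i_3)}$, so that the range of $i_1$ depends on $i_3$. Proposition \ref{prop:link} applies to any nonempty finite sum. Theorem \ref{thm:main} and its proof therefore remain valid, without change, when
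\[
Z=\sum_{i_1\in S_{i_3}}C^s
\]
for arbitrary nonempty deterministic sets $S_{i_3}\subseteq\{1,\dots,l\}$, with $\Phi_2$ restricted in the same way. The three families of vectors may also have different sizes. Since $\psi\in C^1[0,1]$, the difference $\psi(1)-\psi(0)$ between the bilinear and the decoupled model is the integral of (\ref{eq:main}) in all these cases.

For $p=1$ and $f=0$, the term $\phi_{22}^{(r)}$ vanishes and the sum over $i_3$ only adds a constant to $\psi$. Up to normalization, $\psi$ is then the interpolating function of \cite{StoFL}, so the same proof covers the original fully lifted interpolation.

\section{Conclusion}
\label{sec:conc}

We derived the large deviation fully lifted interpolation formula of \cite{StoLD}, with one sign corrected, from the relation $L_kP_k=P_kL_{k-1}$ and the chain rule. The bilinear structure enters only through the covariance computation that identifies the matrices $K_k$. In the form (\ref{eq:compact}), every term after the first follows one rule. Its coefficient is the increment of the accumulated exponent $\lambda_j$, and its measure describes two replicas that separate at the corresponding link.

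\end{document}
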